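\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\esdp}{\epsilon_{\mathrm{sdp}}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}

\title{Exact inference in structured prediction:\\ sharp error probabilities for the semidefinite relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of binary node labels from one noisy observation of each edge of a fixed graph.
Bello and Honorio (2019) bounded the probability that a semidefinite program (SDP) fails at this task in terms of the Cheeger constant and the maximum degree.
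We prove a bound for the same SDP, valid on every connected graph, whose leading term is a constant multiple of an error that no estimator can avoid.
As a result, the failure probability of the SDP is within a constant factor of the optimal one on every edge-transitive graph, on ring lattices, and on every $d$-regular graph with Cheeger constant at least $C\log d$.
For regular graphs with slightly larger expansion we determine its exact asymptotics, including inside the critical window.
When the minimum degree is of order $\log n$, a Cheeger constant of order $\log\log n$ guarantees optimality, and we show that this order cannot be lowered.
The analysis rests on a matrix Bernstein inequality in which each summand has its own exponent.
\end{abstract}

\section{Introduction}

In structured prediction, many dependent labels are chosen together, for example one for each pixel of an image or each member of a social network.
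The dependencies are described by a graph $G=(V,E)$, and inference maximizes a sum of node and edge potentials.
This maximization is NP-hard already for two labels \cite{barahona}, yet convex relaxations often return the right answer.
To study inference on typical inputs, Globerson et al.~\cite{globerson} proposed a generative model in which each edge reports whether its endpoints agree, and errs with probability $p$.
They and Foster et al.~\cite{foster} studied the Hamming error, as did Zheng and Honorio \cite{zheng} more recently for a spectral method.

Bello and Honorio \cite{bello} asked when all $n$ labels can be recovered in polynomial time.
Write $\theta=1-2p$, and let $\phi$ be the Cheeger constant and $\Delta$ the maximum degree.
Their main theorem states that the standard SDP relaxation fails with probability at most
\begin{equation}\label{eq:old}
2n\exp\left(-\frac{3\theta^2\phi^4}{1536\Delta^3p(1-p)+32\theta(1-p)\phi^2\Delta}\right).
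\end{equation}
Lee et al.~\cite{lee} pointed out the gap between \eqref{eq:old} and the guarantees for maximum likelihood.
A similar gap appears in the earlier work of Abbe et al.~\cite{abbe}.
For a $d$-regular graph with spectral gap $1-\lambda$ and small $\theta$, they show that the SDP succeeds when $\theta^2d/\log n$ exceeds about $4(1+\lambda)/(1-\lambda)^2$, while their necessary condition has the constant $2$.
The sharp threshold of the SDP is known for complete and Erd\H{o}s--R\'enyi graphs \cite{bandeira,hajek}, where low-rank nonconvex formulations also attain it \cite{mcrae}.
For random samples from rings and grids, Chen et al.~\cite{chen} attain the threshold with a different algorithm.

This paper closes the gap for a large class of deterministic graphs, and does so for the error probability itself as well as for its exponent.
Let $\mu$ be the expected number of nodes at which at least half of the edge observations are wrong.
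Every estimator fails with probability at least $c\min(1,\mu)$.
We prove that on every connected graph the SDP fails with probability at most
\[
C\mu+C\sum_{e\in E}\e^{-c\theta^2/\rho_e},
\]
where $\rho_e$ is the effective resistance between the \emph{neighborhoods} of the two endpoints of $e$ (Theorem~\ref{thm:main}).
The constants depend only on a lower bound for $p$.
If $\delta$ is the minimum degree, this replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
C\mu+Cn\exp\left(-\frac{c\,\theta^2\phi\,\delta}{\log(2\delta/\phi)}\right).
\end{equation}
The first term is unavoidable, and we construct graphs on which the second has the right exponent up to a constant.
When the first term dominates, the SDP succeeds with high probability exactly when some estimator does, with no slack in the noise level.
For regular graphs we also find the leading constant (Theorem~\ref{thm:limit}): the SDP needs the correct observations at each node to outnumber the wrong ones by $1/\theta$.

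Several ideas come from earlier work.
Bandeira \cite{bandeira} showed that the extreme eigenvalue of a random Laplacian is governed by its diagonal.
Campbell et al.~\cite{campbell} found the limit law of that eigenvalue for Gaussian weights on the complete graph, which is the closest precedent we know for Theorem~\ref{thm:limit}.
Measuring the noise relative to the Laplacian is standard in spectral sparsification \cite{spielman}.
Von Luxburg et al.~\cite{luxburg} observed that effective resistance is often close to the sum of the inverse degrees, and $\rho_e$ is essentially the error in their approximation.
Our matrix inequality (Lemma~\ref{lem:matrix}) is proved by a variant of the barrier method \cite{batson,srivastava}.

\section{Notation and Problem Formulation}

Throughout, $G=(V,E)$ is a known connected simple graph on $n\ge2$ nodes, with degrees $d_v$, minimum degree $\delta$ and Laplacian $L$.
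We write $u\sim v$ for adjacent nodes and $\one_v$ for the indicator vector of $v$.
The Cheeger constant $\phi$ is the minimum of $|E(S,V\setminus S)|/|S|$ over sets with $1\le|S|\le n/2$, so $\phi\le\delta$.

The unknown labeling is $y^*\in\{\pm1\}^V$.
For each edge we observe $X_{uv}=y^*_uy^*_vz_{uv}$, where the signs $z_e$ are independent and equal $-1$ with probability $p$.
All other entries of the symmetric matrix $X$ are zero.
We also observe a vector $\mathbf c$, obtained from $y^*$ by flipping each entry independently with probability $q<1/2$.

Fix $p_0>0$ and assume $p_0\le p<1/2$.
The noise $p$ may depend on $n$ and may tend to $1/2$.
The letters $C,c$ denote positive constants that depend only on $p_0$ and may change from line to line.
Put
\[
\theta=1-2p,\qquad \xi_e=z_e-\theta,\qquad \gamma=2\sqrt{p(1-p)},\qquad \beta=\tfrac12\log\tfrac{1-p}{p}.
\]
Then $\theta\le\beta\le C\theta$ and $\e^{-C\theta^2}\le\gamma\le\e^{-\theta^2/2}$.
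Comparing the power series of $\theta\operatorname{artanh}\theta$ and $-\log(1-\theta^2)$ gives $\e^{\beta\theta}\le\gamma^{-2}$.

\begin{definition}[Margin]
The margin of a node $v$ is $h_v=\sum_{u\sim v}z_{uv}$.
We write $\pi_v=\Pr(h_v\le0)$ and $\mu=\sum_v\pi_v$.
\end{definition}

Maximum likelihood from the edge observations maximizes $y^\top Xy$ over $y\in\{\pm1\}^V$.
We study the relaxation used in \cite{abbe,bello}:
\begin{equation}\label{eq:sdp}
\max_Y\ \langle X,Y\rangle\quad\text{subject to}\quad Y_{vv}=1\ \ (v\in V),\quad Y\succeq0.
\end{equation}
Let $\esdp$ be the probability that $y^*y^{*\top}$ is not the unique solution of \eqref{eq:sdp}.
Let $\eopt$ be the smallest probability, over all estimators based on $X$ and for uniformly random $y^*$, of returning a labeling other than $\pm y^*$.
Our goal is to compare $\esdp$ with $\eopt$.

\section{On Exact Recovery of Labels}

As in \cite{globerson,bello}, recovery has two stages.
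The SDP finds the labels up to a global sign, and the node observations then select the sign.
Our results concern the first stage.

\subsection{First Stage}

For $f\in\R^V$ write $L(f)=f^\top Lf=\sum_{uv\in E}(f_u-f_v)^2$.
We regard $\R^V$ modulo constants as a Euclidean space with squared norm $L(f)$.
A linear functional $a$ on this space has squared norm $\|a\|^2=a^\top L^+a$.
For example, the squared norm of $f\mapsto f_u-f_v$ is the effective resistance $R_{uv}$.

Let $\bar f_v=d_v^{-1}\sum_{u\sim v}f_u$ and $Nf=f-\bar f$.
The operator $N$ is self-adjoint for $\langle f,g\rangle_d=\sum_vd_vf_vg_v$, has spectrum in $[0,2]$, and satisfies $L(f)=\langle f,Nf\rangle_d$.
Hence
\begin{equation}\label{eq:spectral}
L(\bar f)\le L(f),\qquad \sum_vd_v(Nf)_v^2\le2L(f).
\end{equation}

\begin{definition}[Neighborhood resistance]
For an edge $uv$, let $s_{uv}(f)=\bar f_u-\bar f_v$ and $\rho_{uv}=\|s_{uv}\|^2$.
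Let $\rho_{\max}=\max_e\rho_e$.
\end{definition}

\begin{lemma}\label{lem:rho}
For every edge $uv$, we have $\rho_{uv}=R_{uv}-\frac1{d_u}-\frac1{d_v}+\frac2{d_ud_v}$.
\end{lemma}
\begin{proof}
As a vector, $s_{uv}=b-La$ with $b=\one_u-\one_v$ and $a=\one_u/d_u-\one_v/d_v$.
So $\rho_{uv}=R_{uv}-2a^\top b+L(a)$.
Here $a^\top b=1/d_u+1/d_v$ and $L(a)=1/d_u+1/d_v+2/(d_ud_v)$.
\end{proof}

The resistance $R_{uv}$ is always at least $1/\min(d_u,d_v)$.
Our first result shows that mild expansion makes $\rho_{uv}$ much smaller than $1/\delta$.
Bounding resistances through level sets is a classical technique; see, for example, \cite{benjamini}.

\begin{theorem}\label{thm:cheeger}
Every connected simple graph satisfies $\displaystyle\rho_{\max}\le\frac{C\log(2\delta/\phi)}{\phi\,\delta}$.
\end{theorem}
\begin{proof}
Let $L(f)=1$, order the values as $f_{(1)}\ge\dots\ge f_{(n)}$, and put $n'=\lfloor n/2\rfloor+1$.

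Consider indices $i<j\le n'$ with $j-i-1\le\max(\delta/2,\sqrt{\phi i})$ and $D=f_{(i)}-f_{(j)}>0$.
Let $g$ be $f$ clipped to the interval $[f_{(j)},f_{(i)}]$.
We claim that
\begin{equation}\label{eq:layer}
L(g)\ge\phi iD^2/48.
\end{equation}
Suppose that $m$ nodes have values in the middle third of the interval.
The set of nodes above its midpoint has size between $i$ and $n/2$, so at least $\phi i$ edges leave this set.
Along each of them $g$ changes by at least $D/6$, except for at most $m^2/4$ edges with both endpoints in the middle third.
This proves \eqref{eq:layer} if $m^2\le\phi i$.
Otherwise $m\le j-i-1\le\delta/2$.
Each middle node then has at least $\delta/2\ge m$ neighbors with values outside the open interval.
This gives $m^2>\phi i$ edges along which $g$ changes by at least $D/3$, and \eqref{eq:layer} follows again.

Start from $i_1=\lceil\delta/2\rceil$ and set $i_{t+1}=\min\{n',\,i_t+1+\lfloor\max(\delta/2,\sqrt{\phi i_t})\rfloor\}$.
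As long as $i_t<n'$, induction gives $i_t\ge t\delta/2$ and $i_t\ge\phi t^2/9$.
The values $L(g)$ for the successive intervals sum to at most $1$.
By \eqref{eq:layer} and the Cauchy--Schwarz inequality,
\[
(f_{(i_1)}-f_{(n')})^2\le\frac{48}{\phi}\sum_{t\ge1}\min\Big(\frac2{t\delta},\frac9{\phi t^2}\Big)\le\frac{C\log(2\delta/\phi)}{\phi\delta}.
\]
Fewer than $\delta/2$ nodes have values above $f_{(i_1)}$, and each of them has at least $\delta/2$ neighbors that do not.
Thus $\sum_u(f_u-f_{(i_1)})_+^2\le2/\delta$ and $\sum_u(f_u-f_{(i_1)})_+\le1$.
It follows that $\bar f_u\le f_{(i_1)}+1/\delta$ for every $u$, which bounds $\bar f_u-f_{(n')}$ from above.
The same argument for $-f$ bounds $f_{(\lceil n/2\rceil)}-\bar f_v$.
Since $f_{(n')}\le f_{(\lceil n/2\rceil)}$ and $\phi\le\delta$, adding the two bounds proves the theorem.
\end{proof}

We now turn to the SDP.
Its dual certificate \cite{abbe,bello} is the quadratic form
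\[
Q(f)=\sum_{uv\in E}z_{uv}(f_u-f_v)^2,
\]
and we write $Q(f,g)$ for the associated bilinear form.

\begin{lemma}\label{lem:cert}
If $Q(f)>0$ for every nonconstant $f$, then $y^*y^{*\top}$ is the unique solution of \eqref{eq:sdp}.
If $Q(f)<0$ for some $f$, then it is not a solution.
\end{lemma}
\begin{proof}
For feasible $Y$, write $y^*_uy^*_vY_{uv}=\sum_kf^k_uf^k_v$.
Then $\langle X,y^*y^{*\top}-Y\rangle=\sum_kQ(f^k)$, which gives the first claim.
For the second, take $Y_{uv}=y^*_uy^*_v\cos(t(f_u-f_v))$ with $t>0$ small.
\end{proof}

The usual matrix Bernstein inequality \cite{tropp} multiplies the worst tail by the dimension.
We need a version that charges each summand separately.

\begin{lemma}[Bernstein inequality with individual exponents]\label{lem:matrix}
Let $x_1,\dots,x_m$ be independent random vectors in a Euclidean space, each taking finitely many values, with $\|x_i\|^2\le1/6$.
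Let $\tau_i\ge1$ and
\[
M_i=\E\Big[\big(1+12\tau_i\|x_i\|^2\e^{6\tau_i\|x_i\|^2}\big)x_ix_i^\top\Big].
\]
Then $\sum_ix_ix_i^\top\prec I+\sum_iM_i$ with probability at least $1-\sum_i\e^{-\tau_i}$.
\end{lemma}
\begin{proof}
Order the vectors so that $\tau_1\ge\dots\ge\tau_m$.
Set $A_0=I$ and $G_i=(A_{i-1}+M_i)^{-1}$.
Accept step $i$ if $r=x_i^\top G_ix_i$ is at most $3\|x_i\|^2$.
Put $A_i=G_i^{-1}-x_ix_i^\top$ if it is accepted, and $A_i=G_i^{-1}$ otherwise.
An accepted step has $r\le1/2$, so every $A_i$ is positive definite.
It suffices to show that step $j$ is rejected with probability at most $\e^{-\tau_j}$.

Fix a vector $a\ne0$ and a number $1\le\tau\le\tau_i$.
Let $b=(a^\top G_ix_i)^2/a^\top G_ia$, so that $b\le r$.
On an accepted step, the Sherman--Morrison formula and $\e^u\le1+u+u^2\e^u/2$, with $u=\tau b/(1-r)\le\tau b(1+2r)$, give
\[
\Big(\frac{a^\top A_i^{-1}a}{a^\top G_ia}\Big)^{\tau}
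=\Big(1+\frac b{1-r}\Big)^{\tau}
\le1+\tau b\big(1+4\tau r\e^{2\tau r}\big)
\le1+\tau b\big(1+12\tau_i\|x_i\|^2\e^{6\tau_i\|x_i\|^2}\big).
\]
The final bound also holds on a rejected step, where the ratio is $1$.
Its expectation over $x_i$ is
\[
1+\tau\frac{a^\top G_iM_iG_ia}{a^\top G_ia}\le\Big(\frac{a^\top A_{i-1}^{-1}a}{a^\top G_ia}\Big)^{\tau},
\]
because $A_{i-1}^{-1}=(G_i^{-1}-M_i)^{-1}\succeq G_i+G_iM_iG_i$.
Thus $(a^\top A_i^{-1}a)^{\tau_j}$ is a supermartingale for $0\le i<j$.
Now condition on $x_j=a$, which is independent of the earlier steps.
Since $G_j\preceq A_{j-1}^{-1}$, Markov's inequality bounds the rejection probability by $3^{-\tau_j}$.
\end{proof}

We also use the following standard estimates, which are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:scalar}
Let $h$ be a sum of $d\ge1$ independent copies of $z_e$, and let $\pi=\Pr(h\le0)$.
\begin{enumerate}
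\item[(a)] For all real $t$, $\Pr(h=t)\le\gamma^d\e^{\beta t}/\sqrt d$ and $\Pr(h\le t)\le C\gamma^d\e^{\beta t}/(\theta\sqrt d)$.
\item[(b)] We have $\gamma^{2d}/4\le\pi\le\gamma^d$. If $\theta^2d\ge4$, then $\pi\ge c\gamma^d/(\theta\sqrt d)$.
\item[(c)] Let $\eta_i$ be independent and centered, each with range in an interval of length $2$. For fixed vectors with $\sum_i\|a_i\|^2\le\sigma$, we have $\E\exp(\|\sum_i\eta_ia_i\|^2/(4\sigma))\le\sqrt2$.
\end{enumerate}
\end{lemma}

Our main result follows.

\begin{theorem}\label{thm:main}
There are constants $C,c>0$, depending only on $p_0$, such that for every connected simple graph and every $p\in[p_0,1/2)$,
\[
\esdp\le C\sum_{v\in V}\Pr(h_v\le0)+C\sum_{e\in E}\e^{-c(1-2p)^2/\rho_e}.
\]
\end{theorem}
\begin{proof}
We bound the probability that $Q(f)\le0$ for some nonconstant $f$.
Fix $A\ge1$, depending only on $p_0$, such that $\e^{-A\theta^2/4}\le\gamma^3$.
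Set
\[
A'=1000A,\qquad C_1=1152A',\qquad K=10^5C_1.
\]
Let $\Lambda$ be a large constant, chosen after all the constants in the estimates below.
We may assume that
\begin{equation}\label{eq:wlog}
\mu\le1,\qquad\theta^2\delta\ge\Lambda,\qquad\theta^2/\rho_{\max}\ge\Lambda.
\end{equation}
Otherwise, by Lemma~\ref{lem:scalar}(b), the claimed bound exceeds $1$ once its prefactor is large enough.
Put
\[
\kappa_v=\sum_{u\sim v}\frac1{d_u},\qquad
\sigma_v=\sum_{u\sim v}\rho_{uv},\qquad
\mathcal R=\sum_v\gamma^{3d_v}+\sum_e\e^{-c\theta^2/\rho_e},
\]
with $c$ sufficiently small.
Each of $1,\kappa_v,\sigma_v$ is at most $\theta^2d_v/\Lambda$.
Since $\sum_v\gamma^{3d_v}\le4\mu$, it suffices to prove the bound $C(\mu+\mathcal R)$.

Call $v$ \emph{weak} if $h_v\le\theta d_v/10$.
Let $U$ be the set of weak nodes and $k_v$ the number of weak neighbors of $v$.
Consider pairs $(x,f)$, with $x\in\R^V$ and $f$ taken modulo constants, under the norm $\|(x,f)\|^2=\sum_ud_ux_u^2+L(f)$.
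Define the functionals
\[
a_{vu}(x,f)=x_u+s_{vu}(f),\qquad w_v=\sum_{u\sim v}\xi_{uv}a_{vu}.
\]
Using \eqref{eq:spectral} and $|\xi_e|\le2$, we have
\begin{equation}\label{eq:rows}
\sum_v\sum_{u\sim v}a_{vu}(x,f)^2\le4\|(x,f)\|^2,\qquad
\sum_{u\sim v}\|a_{vu}\|^2=\kappa_v+\sigma_v,\qquad
\|w_v\|^2\le4\kappa_v+\Big\|\sum_{u\sim v}\xi_{uv}s_{vu}\Big\|^2.
\end{equation}
Finally, let
\[
S_v=1+\kappa_v+\sigma_v+\|w_v\|^2,\qquad
D_v=S_v+\one[v\notin U]\,\frac{\theta^2d_v}K,\qquad
T_v=\theta k_v+KS_v.
\]
We work with three conditions:
\begin{align}
\sum_e\xi_es_e(f)^2&\ge-\frac{\theta}{100}L(f)&&\text{for all }f,\tag{G1}\\
\sum_v\frac{w_v(x,f)^2}{D_v}&\le C_1\|(x,f)\|^2&&\text{for all }(x,f),\tag{G2}\\
4KS_v&\le\theta^2d_v&&\text{for all }v.\tag{G3}
\end{align}
We first show that, under these conditions, it is enough to have $\theta h_v>T_v$ at each node.
We then show that the conditions fail with probability at most $C\mathcal R$, and finally we estimate $\Pr(\theta h_v\le T_v)$.

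\paragraph{Reducing to one condition per node.}
Every $f$ can be written as $f'+x$, where $x$ is supported on $U$ and $Nf'$ vanishes on $U$.
Indeed, take for $f'$ the harmonic extension of $f|_{V\setminus U}$, or $f'=0$ if $U=V$.
We claim that if (G1)--(G3) hold and all margins are nonnegative, then
\begin{equation}\label{eq:key}
Q(f)\ge\frac{\theta}{50}L(f')+\frac1\theta\sum_{v\in U}(\theta h_v-T_v)x_v^2.
\end{equation}

Let $\tilde f=(I-N/2)f'$ and $g=f'-(I-N)\tilde f=\frac12N(3I-N)f'$.
On $U$, the vector $g$ agrees with $g-Nf'=\frac12N(I-N)f'$.
For $\lambda\in[0,2]$ we have $\lambda(3-\lambda)^2/4\le1$ and $\lambda(1-\lambda)^2/4\le1/2$.
Therefore
\[
L(\tilde f)\le L(f'),\qquad\sum_vd_vg_v^2\le L(f'),\qquad\sum_{v\in U}d_vg_v^2\le\tfrac12L(f').
\]
Squaring the identity $f'_u-f'_v=g_u-g_v+s_{uv}(\tilde f)$ gives
\[
Q(f')=\theta L(f')+\sum_v(h_v-\theta d_v)g_v^2+\sum_vg_v\,w_v(-g,2\tilde f)+\sum_e\xi_es_e(\tilde f)^2.
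\]
The coefficient $h_v-\theta d_v$ is at least $-0.9\,\theta d_v$ outside $U$ and at least $-\theta d_v$ on $U$.
So the first sum is at least $-0.95\,\theta L(f')$.
By (G3), $D_v\le2\theta^2d_v/K$.
Since $\|(-g,2\tilde f)\|^2\le5L(f')$, condition (G2) gives $\sum_vw_v(-g,2\tilde f)^2/d_v\le10^{-4}\theta^2L(f')$.
By Cauchy--Schwarz, the second sum is at least $-0.01\,\theta L(f')$.
The same bound holds for the third sum by (G1).
Thus $Q(f')\ge0.03\,\theta L(f')$.

For $v\in U$ we have $f'_v=\bar f'_v$, and hence
\[
Q(\one_v,f')=\sum_{u\sim v}\xi_{uv}(\bar f'_v-f'_u)=w_v(-Nf',f').
\]
Here $\|(-Nf',f')\|^2\le3L(f')$ and $D_v=S_v$.
By (G2),
\[
2Q(x,f')\ge-\frac K\theta\sum_{v\in U}S_vx_v^2-\frac{3C_1\theta}KL(f').
\]
Also $Q(x)\ge\sum_{v\in U}(h_v-k_v)x_v^2$, by $2|x_ux_v|\le x_u^2+x_v^2$.
Adding the three estimates proves \eqref{eq:key}.
In particular, if (G1)--(G3) hold and $\theta h_v>T_v$ for all $v$, then $Q(f)>0$ for every nonconstant $f$.

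\paragraph{Bounding the failure of (G1) and (G3).}
Apply Lemma~\ref{lem:matrix} with $x_e=s_e\sqrt{200(1-z_e)/\theta}$ and $\tau_e=c\theta^2/\rho_e$.
Its hypotheses hold by \eqref{eq:wlog}.
We have $\tau_e\|x_e\|^2\le400c\theta$, and $\sum_es_es_e^\top\preceq I$ by \eqref{eq:spectral}.
So $\sum_e(M_e-\E x_ex_e^\top)\preceq I$ when $c$ is small.
The conclusion of the lemma then gives $-(200/\theta)\sum_e\xi_es_es_e^\top\prec2I$, which implies (G1).

By \eqref{eq:wlog} and \eqref{eq:rows}, failure of (G3) at $v$ requires $\|\sum_u\xi_{uv}s_{vu}\|^2\ge\theta^2d_v/(8K)$.
By Lemma~\ref{lem:scalar}(c), this has probability at most
$\sqrt2\,\e^{-\theta^2d_v/(32K\sigma_v)}\le\sqrt2\max_{e\ni v}\e^{-c\theta^2/\rho_e}$.
Hence (G1) and (G3) fail with probability at most $C\mathcal R$.

\paragraph{Bounding the failure of (G2).}
Let $F$ be the quadratic form on the left of (G2).
Its summands are dependent, so we decouple them with a uniformly random set $B\subseteq V$.
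Define
\begin{gather*}
w_v^B=\sum_{u\sim v,\,u\in B}\xi_{uv}a_{vu},\qquad
U^B=\Big\{v:\sum_{u\sim v,\,u\in B}\xi_{uv}\le-\frac{\theta d_v}4\Big\},\\
D_v^B=1+\|w_v^B\|^2+\one[v\notin U^B]\frac{\theta^2d_v}K,\qquad
F^B=\sum_{v\notin B}\frac{(w_v^B)^2}{D_v^B}.
\end{gather*}
Fix the noise, a node $v$ and an argument $(x,f)$.
Over the choice of $B$ the following hold.
\begin{itemize}
\item With probability at least $1/2$, $|w_v^B(x,f)|\ge|w_v(x,f)|/2$, by symmetry between $B$ and its complement.
\item With probability at least $7/8$, $\|w_v^B\|^2\le8S_v$, because $\E_B\|w_v^B\|^2\le\|w_v\|^2/4+\kappa_v+\sigma_v$.
\item If $v\in U$, then $v\in U^B$ with probability at least $1-25/(\theta^2d_v)\ge7/8$, by Chebyshev's inequality.
\end{itemize}
The event $v\notin B$ is independent of these events.
So with probability at least $1/8$ the term of $v$ is present in $F^B$, has at least a quarter of the original numerator, and has $D_v^B\le9D_v$.
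It follows that
\begin{equation}\label{eq:decouple}
F\preceq288\,\E_BF^B.
\end{equation}

Now fix $B$ and let the noise be random.
The vectors $x_v=w_v^B/\sqrt{A'D_v^B}$, for $v\notin B$, depend on disjoint sets of edges and satisfy $\|x_v\|^2\le1/A'$.
Put
\[
t_{uv}=\frac1A\Big(\frac1{d_u}+\frac1{d_v}\Big)+K\rho_{uv},\qquad
\tau_v=\frac{\theta^2d_v}{\sum_{u\sim v}t_{uv}}=\frac{\theta^2d_v}{(1+\kappa_v)/A+K\sigma_v}.
\]
By \eqref{eq:wlog}, $t_e\le\theta^2/2$, and so $\tau_v\ge2$.
Let $Z_v=\e^{7\tau_v\|x_v\|^2}/D_v^B$.
The event $v\in U^B$ has probability at most $\e^{-\theta^2d_v/32}$ by Hoeffding's inequality, and on it $Z_v\le\e^{0.007\theta^2d_v}$.
Off this event,
\[
D_v^B\ge\frac{\theta^2d_v}K\qquad\text{and}\qquad
\tau_v\|x_v\|^2\le K+\frac1{1000\sigma_v}\Big\|\sum_{u\sim v,\,u\in B}\xi_{uv}s_{vu}\Big\|^2.
\]
With Lemma~\ref{lem:scalar}(c), the two cases give $\E Z_v^2\le C/(\theta^2d_v)^2$.
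The same lemma gives $\E w_v^B(x,f)^4\le C(\sum_ua_{vu}(x,f)^2)^2$.
Since $1+12u\e^{6u}\le13\e^{7u}$ for $u\ge0$, the Cauchy--Schwarz inequality and \eqref{eq:rows} show that the matrices of Lemma~\ref{lem:matrix} satisfy $\sum_vM_v\preceq(C/\Lambda)I\preceq I$.

For $t\ge1$, apply that lemma to $x_v/\sqrt t$ with exponents $t\tau_v$.
It gives $\Pr(\|F^B\|\ge2A't)\le\sum_v\e^{-t\tau_v}$.
Integrating over $t$ yields $\E(\|F^B\|/(2A')-1)_+\le\sum_v\e^{-\tau_v}$.
By \eqref{eq:decouple}, failure of (G2) implies $\E_B(\|F^B\|/(2A')-1)_+>1$.
So (G2) fails with probability at most $\sum_v\e^{-\tau_v}$.

The function $t\mapsto\e^{-\theta^2/t}$ is convex on $(0,\theta^2/2]$.
By Jensen's inequality and the choice of $A$,
\[
\sum_v\e^{-\tau_v}
\le\sum_{uv\in E}\Big(\frac1{d_u}+\frac1{d_v}\Big)\e^{-\theta^2/t_{uv}}
\le\sum_{uv\in E}\frac{2\big(\gamma^{3\min(d_u,d_v)}+\e^{-\theta^2/(2K\rho_{uv})}\big)}{\min(d_u,d_v)}
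\le2\mathcal R.
\]
In the last step each edge is charged to an endpoint of smaller degree.

\paragraph{Bounding the failure of the node conditions.}
Let $k_v'$ count the neighbors $u$ of $v$ with $h_u-z_{uv}\le\theta d_u/10+1$.
Then $k_v\le k_v'$, and $k_v'$ is independent of the edges at $v$.
By Lemma~\ref{lem:scalar}, a neighbor $u$ is counted with probability at most
$C\e^{\beta\theta d_u/10}\pi_u\le C\gamma^{-d_u/5}\pi_u\le C\pi_u^{4/5}$.
Moreover,
\[
\theta\pi_u^{4/5}\le\theta^2\pi_u^{3/5}+\pi_u\le C/d_u+\pi_u.
\]
Finner's inequality \cite{finner} states that $\E\prod_i\Phi_i\le\prod_i(\E\Phi_i^2)^{1/2}$ for nonnegative functions of independent variables, when each variable enters at most two of the functions.
It gives, for every fixed $\lambda>0$,
\begin{equation}\label{eq:weak}
\E\e^{\lambda\theta k_v'}\le\e^{C_\lambda(\kappa_v+\mu)}.
\end{equation}

We next show that there is a constant $c_0\in(0,1)$ such that
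\begin{equation}\label{eq:local}
\Pr(\theta h_v\le2T_v-t)\le C\e^{C\kappa_v-t}\,\pi_v\qquad\text{whenever }\sigma_v\le c_0\text{ and }t\ge0.
\end{equation}
The identity $\sum_{u\sim v}s_{vu}(f)=\sum_{u\sim v}(Nf)_u$ and \eqref{eq:spectral} give $\|\sum_us_{vu}\|^2\le2\kappa_v$.
Split the edges at $v$ into two parts of sizes $m_1,m_2\ge d_v/3$.
Let $h^{(i)}$ and $b_i$ be the sums of $z_{uv}$ and of $z_{uv}s_{vu}$ over part $i$.
By \eqref{eq:rows},
\[
2T_v\le2\theta k_v'+C\big(1+\kappa_v+\max_i\|b_i\|^2\big).
\]
Take a union bound over the index attaining the maximum, and consider $i=1$.
Condition on all edges outside the second part and apply Lemma~\ref{lem:scalar}(a) to $h^{(2)}$.
Since $1\le\beta/\theta\le C$, the resulting probability is at most
\[
\frac{C\gamma^{m_2}}{\theta\sqrt{d_v}}\;\e^{C\kappa_v-t}\;\E\e^{C\theta k_v'}\;\E\e^{-\beta h^{(1)}+C\|b_1\|^2}.
\]
The factor $\e^{-\beta h^{(1)}}/\gamma^{m_1}$ changes the law of the signs in the first part to the uniform law.
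By Lemma~\ref{lem:scalar}(c), the last expectation is therefore at most $\sqrt2\gamma^{m_1}$ if $c_0$ is small.
Now \eqref{eq:weak} and Lemma~\ref{lem:scalar}(b) prove \eqref{eq:local}.

It remains to sum the probabilities of $\theta h_v\le T_v$ over three kinds of nodes.
\begin{itemize}
\item Nodes with $\sigma_v\le c_0$ and $\kappa_v\le5$ contribute at most $C\mu$, by \eqref{eq:local}.
\item Suppose that $\sigma_v\le c_0$ and $\kappa_v>5$.
Then the neighbors with $d_u<d_v/4$ contribute at least $1$ to $\kappa_v$.
Since $\kappa_v\le\theta^2d_v/\Lambda$, we get $\e^{C\kappa_v}\pi_v\le\gamma^{3d_v/4}\le\sum_{u\sim v}\gamma^{3d_u}/d_u$.
These nodes contribute at most $C\sum_u\gamma^{3d_u}\le C\mathcal R$.
\item Suppose that $\sigma_v>c_0$, so that some edge $e$ at $v$ has $\rho_e>c_0/d_v$.
Under (G3), $\theta h_v\le T_v$ requires $h_v\le\theta d_v/2$ or $k_v\ge\theta d_v/4$.
By Hoeffding's inequality and \eqref{eq:weak}, this has probability at most $2\e^{-\theta^2d_v/8}\le2\e^{-c\theta^2/\rho_e}$.
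These nodes also contribute at most $C\mathcal R$.
\end{itemize}
Together with \eqref{eq:key} and Lemma~\ref{lem:cert}, this proves the theorem.
\end{proof}

The node sum in Theorem~\ref{thm:main} cannot be improved by more than a constant factor, whatever the estimator.

\begin{theorem}\label{thm:opt}
Every connected simple graph satisfies $\eopt\ge\frac p4\min(1,\mu)$.
Moreover, there is a constant $c_*>0$, depending only on $p_0$, such that if $(d_u+d_v)\rho_{uv}\le c_*$ for every edge, then
\[
\eopt\le\esdp\le C\eopt.
\]
\end{theorem}

For regular graphs, inequality \eqref{eq:key} also yields the leading constant.

\begin{theorem}\label{thm:limit}
Consider a sequence of $d$-regular graphs with $n\to\infty$, $d\rho_{\max}\to0$ and $\mu$ bounded.
Suppose that either $\theta\to0$, or $\theta$ is fixed and $1/\theta$ is not an integer.
Then
\[
\esdp=(1+o(1))(1-\e^{-\nu}),\qquad\text{where}\quad\nu=n\Pr(h_v\le1/\theta).
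\]
\end{theorem}

\begin{remark}
The error in Theorem~\ref{thm:limit} is relative, so the result covers both the critical window and the range where $\esdp$ is exponentially small.
The margin $1/\theta$ arises because the relaxation can move each of the $d$ neighbors of a node by $1/(\theta d)$, in the direction favored by the connecting edge.
\end{remark}

Theorems~\ref{thm:opt} and~\ref{thm:limit}, and the results of Section~\ref{sec:examples}, are proved in Appendix~\ref{app:proofs}.

\subsection{Second Stage}

When the first stage succeeds, it returns the pair $\{y^*,-y^*\}$.
We output the member $y$ of this pair with the larger value of $\mathbf c^\top y$.
By \cite[Theorem 3]{bello}, this choice is wrong with probability at most $\e^{-n(1-2q)^2/2}$.
The two stages therefore return $y^*$ in polynomial time with probability at least $1-\esdp-\e^{-n(1-2q)^2/2}$.
Neither stage needs to know $p$ or $q$.

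\section{Examples of Graphs for Exact Recovery}\label{sec:examples}

We begin with the setting of \cite{bello}, where only the expansion and the degrees are known.

\begin{corollary}[Graphs with mild expansion]\label{cor:cheeger}
On every connected simple graph, $\esdp$ is at most \eqref{eq:new}.
Furthermore, $\esdp\le C\eopt$ if either
\[
\phi\ge C\Big(1+\frac{\log n}{\theta^2\delta}\Big)\log(2\delta),
\qquad\text{or}\qquad
G\text{ is $d$-regular and }\phi\ge C\log(2d).
\]
For $d$-regular graphs with $\phi/\log(2d)\to\infty$, the condition $d\rho_{\max}\to0$ of Theorem~\ref{thm:limit} holds.
\end{corollary}

For fixed $p$, the bound \eqref{eq:old} is informative only if $\phi=\Omega(\Delta^{3/4}\log^{1/4}n)$.
By contrast, when $\delta$ has order $\log n$, Corollary~\ref{cor:cheeger} gives an optimal bound as soon as $\phi$ exceeds a constant times $\log\log n$, whatever the maximum degree.
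The next result shows that this much expansion is needed.

\begin{proposition}\label{prop:lower}
Let $\delta_0\ge64$, $1\le\phi_0\le\sqrt{\delta_0}$ and $n\ge\delta_0^2$ be integers.
There is a graph on $n$ nodes with $\delta\ge\delta_0$ and $\phi\ge\phi_0$ for which
\[
\esdp\ge1-\exp\big(-n\,\e^{-C\phi_0\delta_0/\log\delta_0}\big).
\]
In particular, for each fixed $p$ there are graphs with $\delta=\Theta(\log n)$ and $\phi=\Omega(\log\log n)$ on which $\eopt\to0$ and $\esdp\to1$.
\end{proposition}

Theorem~\ref{thm:main} also applies to many graphs that expand poorly.
The ring lattice of radius $r<n/2$ has node set $\mathbb Z_n$ and joins nodes at cyclic distance at most $r$.

\begin{corollary}[Edge-transitive graphs and ring lattices]\label{cor:symmetric}
Every connected edge-transitive graph and every ring lattice satisfies $\esdp\le C\eopt$.
The $d$-regular graphs in these classes have $d\rho_{\max}=O(1/d)$.
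\end{corollary}

This covers complete graphs, complete bipartite graphs and hypercubes.
The hypercube of dimension $d$ has $\phi=1$, so \eqref{eq:old} says nothing about it.
For fixed $p$, Lemma~\ref{lem:scalar} shows that $\mu$ has order $(2\gamma)^d/\sqrt d$.
Hence the SDP succeeds on the hypercube with probability tending to $1$ if and only if $p\le(2-\sqrt3)/4$, endpoint included, and no estimator tolerates more noise.

Our last example is the smoothed model of \cite{bello}, where random edges are added with probability $\log^8n/n$.

\begin{corollary}[Smoothed graphs]\label{cor:smooth}
Fix $p$.
Start from any simple graph on $n$ nodes, and add each possible edge independently with probability $\varepsilon/n$.
If $(1-2\sqrt{p(1-p)})\,\varepsilon-\log n\to\infty$, then the SDP succeeds with probability tending to $1$.
\end{corollary}

For the empty starting graph, this is the sharp constant for Erd\H{o}s--R\'enyi graphs \cite{bandeira,hajek}.

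\section{Concluding Remarks}

We separated the failure of the SDP into two parts.
One comes from nodes with a small margin and is shared, up to a constant factor, by every estimator.
The other is controlled by the resistance between adjacent neighborhoods.
It is negligible under mild expansion or edge symmetry, so on those graphs the gap between \eqref{eq:old} and maximum likelihood came from the analysis, apart from a constant factor.
Proposition~\ref{prop:lower} shows that on other graphs the relaxation itself is at fault.
We have not determined the exact exponent of $\esdp$ in that regime.

\appendix
\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:scalar}}
\begin{proof}
Let $\Pr_0$ be the law of uniform signs.
Since $\Pr(z_e=\pm1)=\gamma\e^{\pm\beta}/2$, we have $\Pr(h=t)=\gamma^d\e^{\beta t}\Pr_0(h=t)$.
By Stirling's formula, $\Pr_0(h=t)\le d^{-1/2}$ always, and $\Pr_0(h=t)\ge cd^{-1/2}$ for integers $|t|\le\sqrt d$ with the parity of $d$.
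Summing a geometric series proves (a).
Summing over $-2/\theta\le t\le0$ proves the last claim of (b).
The same identity gives $\pi\le\gamma^d$.
The likelihood ratio of $\Pr_0$ to $\Pr$ has second moment $\gamma^{-2d}$, so Cauchy--Schwarz gives $1/2\le\Pr_0(h\le0)\le\sqrt\pi\,\gamma^{-d}$.

For (c), let $g$ be a standard Gaussian vector and $\lambda=1/(4\sigma)$.
By Hoeffding's lemma,
\[
\E\e^{\lambda\|\sum\eta_ia_i\|^2}
=\E\e^{\sqrt{2\lambda}\sum\eta_i\langle g,a_i\rangle}
\le\E\e^{\lambda\sum\langle g,a_i\rangle^2}
=\det\Big(I-2\lambda\sum_ia_ia_i^\top\Big)^{-1/2}\le\sqrt2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
\begin{proof}
Distinct nodes share at most one edge.
Conditioning on that edge gives $\Pr(h_u\le0,h_v\le0)\le\pi_u\pi_v/p$.
By the second moment method, some margin is nonpositive with probability at least $\mu/(1+\mu/p)\ge\frac p2\min(1,\mu)$.

Identify each labeling with its negative.
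Given $X$, call a labeling \emph{contested} if another one has at least the same posterior probability.
If $h_v\le0$, then flipping $v$ shows that $y^*$ is contested.
Let an estimator have conditional error $\epsilon(X)$.
The labelings other than its output have total mass $\epsilon(X)$, and the output, if contested, has mass at most $\epsilon(X)$.
So $y^*$ is contested with conditional probability at most $2\epsilon(X)$.
This proves the lower bound.

If $c_*$ is small, then $\e^{-c\theta^2/\rho_{uv}}\le\gamma^{2(d_u+d_v)}\le16\pi_u\pi_v$.
Theorem~\ref{thm:main} now gives $\esdp\le\min\{1,C(\mu+\mu^2)\}\le C\min(1,\mu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
Write $\pi=\mu/n$.
Constants may now depend on the bound for $\mu$.
The assumption $\mu\le1$ entered the proof of Theorem~\ref{thm:main} only through \eqref{eq:weak}, where any constant bound serves equally well.
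Since $\pi\to0$, Lemma~\ref{lem:scalar}(b) gives $\theta^2d\to\infty$.
So the estimates of that proof apply for large $n$, with $\kappa_v=1$ and $\sigma_v\to0$.
Eventually $\e^{-c\theta^2/\rho_{\max}}\le\pi^3$, and hence $\mathcal R\le4\gamma^d\mu+\mu^2\pi=o(\mu)$.

Fix $t\ge8$ and $\eta\in(0,1)$, and let $W=\{v:\theta h_v\le t\}$.
For large $n$ we have $W\subseteq U$ and $\E|W|\le C\e^{Ct}\mu$.
By \eqref{eq:local} and Markov's inequality, outside an event of probability $(C\e^{-t/2}+o(1))\mu$, conditions (G1)--(G3) hold, $|W|$ is bounded by a constant depending on $t$, and
\begin{equation}\label{eq:slack}
\theta h_v\ge2T_v-t/2\qquad\text{for all }v.
\end{equation}
In particular, $|\theta h_v|\le t$ on $W$.

\paragraph{Test vectors.}
For a node $v$, put $\zeta_u=z_{uv}-h_v/d$ for $u\sim v$, and $\zeta_u=0$ otherwise.
Then $\sum_u\zeta_u=0$ and $\sum_u\zeta_u^2=d-h_v^2/d$.
Let $\psi_v=\zeta/(\theta d)$ and $\chi_v=\one_v+\psi_v$.
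Since $L\preceq2dI$, we have $L(\psi_v)\le2/\theta^2$.
For every $f$,
\[
Q(\one_v,f)=h_v(Nf)_v-\sum_u\zeta_uf_u,\qquad\theta\,\psi_v^\top Lf=\sum_u\zeta_u(f_u-\bar f_u).
\]
Writing $\nabla_e$ for the difference along an edge, we obtain
\begin{equation}\label{eq:residual}
Q(\chi_v,f)=h_v(Nf)_v+r_v(f),\qquad
r_v(f)=\sum_{u\sim v}\zeta_us_{vu}(f)+\sum_e\xi_e\,\nabla_e\psi_v\,\nabla_ef.
\end{equation}
Taking $f=\one_v$ gives $r_v(\one_v)=Q(\one_v,\psi_v)=-(1-h_v^2/d^2)/\theta$.

We bound $r_v$ conditionally on $h_v$.
The variables $\zeta_u$, $u\sim v$, are exchangeable with sum zero, so their second moment matrix is at most $2I$.
The first sum in $r_v$ thus has expected squared norm at most $2d\rho_{\max}$.
In the second sum, the edges at $v$ contribute a functional of squared norm at most $4\sum_u\psi_v(u)^2\le4/(\theta^2d)$.
The other edges are independent of $\psi_v$ and contribute expected squared norm at most $L(\psi_v)\max_eR_e\le C/(\theta^2d)$, by Lemma~\ref{lem:rho}.
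Hence $\E[\|r_v\|^2\mid h_v]=o(1)$, uniformly in $v$ and $h_v$.

Next condition on all edges at $v$.
A node $u\ne v$ is weak with probability at most $C\e^{-c\theta^2d}$.
The variable $r_v(\one_u)$ is affine in the remaining signs, so its fourth moment is at most $C$ times the square of its second moment.
Also $\sum_ur_v(\one_u)^2\le2d\|r_v\|^2$.
By Cauchy--Schwarz,
\[
\E\Big[\theta^2\sum_{u\in U\setminus\{v\}}r_v(\one_u)^2\;\Big|\;h_v\Big]\le C\theta^2d\,\e^{-c\theta^2d}\,\E[\|r_v\|^2\mid h_v]=o(1).
\]
Since $\E|W|=O(\mu)$, Markov's inequality shows that, outside a further event of probability $o(\mu)$,
\begin{equation}\label{eq:small}
\|r_v\|=o(1)\quad\text{and}\quad\theta^2\sum_{u\in U\setminus\{v\}}r_v(\one_u)^2=o(1)\qquad\text{for all }v\in W.
\end{equation}

\paragraph{The sign of $Q$.}
The entries of $\psi_v$ are at most $2/(\theta d)$ in absolute value, so $(N\chi_{v'})_v=\one[v=v']+o(1)$.
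By \eqref{eq:residual} and \eqref{eq:small},
\begin{equation}\label{eq:block}
\theta\,Q(\chi_v,\chi_{v'})=(\theta h_v-1)\one[v=v']+o(1)\qquad(v,v'\in W).
\end{equation}
If some $\theta h_v\le1-\eta$, then $Q(\chi_v)<0$ and the SDP fails.

Suppose instead that $\theta h_v\ge1+\eta$ for all $v$.
The matrix $((N\chi_{v'})_v)_{v,v'\in W}$ is invertible, so every vector has the form $\sum_{v\in W}a_v\chi_v+f$ with $Nf=0$ on $W$.
Decompose $f=f'+x$ as in \eqref{eq:key}, and write $|x|^2=\sum_ux_u^2$.
For $v\in W$ we have $x_v=\bar x_v$, so $x_v^2\le|x|^2/d$.
By \eqref{eq:slack}, $\theta h_v-T_v$ is at least $t/4$ outside $W$ and at least $-t/4$ on $W$.
For large $n$, inequality \eqref{eq:key} therefore gives
\[
\theta\,Q(f)\ge\frac{\theta^2}{50}L(f')+|x|^2.
\]
On the other hand, \eqref{eq:residual}, \eqref{eq:small} and $\theta|r_v(\one_v)x_v|\le|x|/\sqrt d$ give
\[
\theta\,|Q(\chi_v,f)|=\theta\,|r_v(f')+r_v(x)|\le o(1)\big(\theta\sqrt{L(f')}+|x|\big).
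\]
Since $|W|$ is bounded, these two estimates and \eqref{eq:block} show that $Q$ is positive on every nonconstant vector.
So the SDP succeeds.

We have proved that
\[
\big|\esdp-\Pr(\min_v\theta h_v\le1)\big|\le(C\e^{-t/2}+o(1))\mu+n\Pr(|\theta h_v-1|<\eta).
\]
If $\theta$ is fixed and $1/\theta$ is not an integer, the last term vanishes for small $\eta$.
If $\theta\to0$, it is at most $C(\eta+\theta)\mu$ by Lemma~\ref{lem:scalar}.
Letting $n\to\infty$, and then $t\to\infty$ and $\eta\to0$, shows that the left side is $o(\mu)$.

\paragraph{Poisson approximation.}
We use the covariance argument of Newman \cite{newman}.
Number the nodes and let $I_v=\one[\theta h_v>1]$.
Both $\prod_{u<v}I_u$ and $\sum_{u<v}I_u-\prod_{u<v}I_u$ are increasing functions of the independent signs.
By Harris's inequality, each has nonnegative covariance with $I_v$.
Induction on $v$ gives
\[
0\le\E\prod_vI_v-(1-\nu/n)^n\le\sum_{uv\in E}\operatorname{Cov}(I_u,I_v).
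\]
Flipping one edge at $v$ changes $I_v$ with probability at most $C\theta\pi$, by Lemma~\ref{lem:scalar}.
Conditioning on the shared edge therefore bounds each covariance by $C\theta^2\pi^2$.
The sum is at most $C\mu\,\theta^2d\,\pi=o(\mu)$.
Finally, $\mu\le\nu\le C\mu$, so $(1-\nu/n)^n=\e^{-\nu}+o(\mu)$ and $1-\e^{-\nu}\ge c\mu$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cheeger}}
\begin{proof}
By Theorem~\ref{thm:cheeger}, the edge sum in Theorem~\ref{thm:main} is at most $n^2\exp(-c\theta^2\phi\delta/\log(2\delta/\phi))$.
Since $\esdp\le1$ and $\min(1,x)\le\sqrt x$, halving $c$ gives \eqref{eq:new}.
Under the first condition on $\phi$, the second term of \eqref{eq:new} is at most $C\gamma^{2\delta}\le4C\mu$, and the lower bound of Theorem~\ref{thm:opt} applies.
For a $d$-regular graph with $\phi\ge1$, Theorem~\ref{thm:cheeger} gives $d\rho_{\max}\le C\log(2d)/\phi$.
This and Theorem~\ref{thm:opt} prove the remaining claims.
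\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
Let $m=\delta_0+1$, $r=\lfloor\sqrt{\delta_0}\rfloor$ and $H=\sum_{j\le r}1/j\ge\frac12\log\delta_0$.
Take $g=\lfloor n/(4rm)\rfloor\ge n/(2\delta_0^2)$ disjoint chains, each made of cliques $B_1,\dots,B_r$ on $m$ nodes.
The remaining nodes, at least $3n/4$ of them, form one clique, which we call the core.
Give each chain its own set $B_{r+1}$ of $m$ core nodes, disjoint from those of the other chains.
For $j\le r$, join $B_j$ to $B_{j+1}$ by a $j\phi_0$-regular bipartite graph.
In each chain, also add $s=\lceil2\phi_0m/H\rceil$ \emph{shortcut} edges from $B_1$ to the core.
The minimum degree is at least $\delta_0$ and is $O(\delta_0)$.

Let $|S|\le n/2$, and in one chain put $n_j=|S\cap B_j|$.
At least $j\phi_0|n_j-n_{j+1}|$ edges between $B_j$ and $B_{j+1}$ leave $S$.
Also $\sum_{j\le r}n_j=\sum_{j\le r}j(n_j-n_{j+1})+rn_{r+1}$.
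So $\phi_0|S|$ is at most the number of these bipartite edges leaving $S$, plus $(r+1)\phi_0$ times the number of core nodes in $S$.
Each such core node has at least $n/4\ge(r+1)\phi_0$ core neighbors outside $S$.
Hence $\phi\ge\phi_0$.

Let $f$ equal $\sum_{i=j}^r1/i$ on the clique $B_j$ of one chain, for $j\le r$, and zero elsewhere.
If all shortcuts of this chain have $z_e=-1$, then $Q(f)\le\phi_0mH-sH^2<0$.
By Lemma~\ref{lem:cert}, $\esdp\ge1-(1-p^s)^g$, which gives the stated bound.

Now fix $p$, take $\delta_0=\lceil a\log n\rceil$ with $a$ large, and let $\phi_0=\lfloor b\log\log n\rfloor$ with $b>0$ small in terms of $a$ and $p$.
Then $\esdp\to1$.
Every cut has at least $\delta_0$ edges: use the degree bound if its smaller side has at most $\delta_0$ nodes, and $\phi\ge1$ otherwise.
For each integer $k\ge1$, at most $n^{2k}$ cuts are within a factor $k$ of the minimum \cite{karger}.
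The signs on a cut with $\ell$ edges have nonpositive sum with probability at most $\gamma^\ell$.
So maximum likelihood fails with probability at most $\sum_{k\ge1}n^{2(k+1)}\gamma^{k\delta_0}$, which tends to $0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:symmetric}}
\begin{proof}
In an edge-transitive graph, both $R_{uv}$ and $1/d_u+1/d_v$ are the same for all edges.
Their sums over the edges are $\operatorname{Tr}(LL^+)=n-1$ and $n$, respectively.
Lemma~\ref{lem:rho} gives $\rho_{uv}\le2/(d_ud_v)$, so $(d_u+d_v)\rho_{uv}\le4/\delta$.

In a ring lattice with $r\ge2$, every arc $J$ of $r$ nodes is a clique.
If $L(f)=1$ and $m_J$ is the mean of $f$ on $J$, then $\sum_{u\in J}(f_u-m_J)^2\le1/r$.
So the means on two arcs that share at least $r/2$ nodes differ by at most $C/r$.
Each neighborhood is a disjoint union of two such arcs, and the four arcs belonging to an edge are linked by a bounded number of these overlaps.
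Hence $\rho_{\max}\le C/r^2$.
The case $r=1$ is a cycle, which is edge-transitive.

In both classes, Theorem~\ref{thm:opt} applies once $\delta$ exceeds a constant.
For smaller $\delta$ we have $\mu\ge\gamma^{2\delta}/4\ge c$, so $\eopt\ge c$ and the claim is immediate.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:smooth}}
\begin{proof}
The final graph contains an Erd\H{o}s--R\'enyi graph with edge probability $\varepsilon/n$.
Averaging over that graph,
\[
\E\mu\le\sum_v\E\gamma^{d_v}\le n\big(1-(1-\gamma)\varepsilon/n\big)^{n-1}\to0.
\]
For large $n$ we have $\varepsilon\ge(\log n)/(1-\gamma)$.
By the Chernoff bound, a given set of $k\le n/2$ nodes has fewer than $a\varepsilon k/2$ outgoing random edges with probability at most $\exp(-(1-a\log(\e/a))\varepsilon k(1-k/n))$.
Choose $a>0$ small in terms of $\gamma$.
Take a union bound over at most $n^k$ sets for each $k\le an$, and over at most $2^n$ larger sets.
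It shows that $\phi=\Omega(\log n)$ with probability tending to $1$.
Since $\phi\delta/\log(2\delta/\phi)\ge\phi^2/2$, both terms of \eqref{eq:new} tend to $0$ in probability.
\end{proof}

\end{document}
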